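# Exact convergence rates of the least squares regression method for the Bermudan put

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clément, Lamberton and Protter proved that the infinite-sample limit of the Longstaff–Schwartz price converges to the true price as the number $m$ of basis functions grows. We determine the exact geometric rate for the Black–Scholes put with a positive interest rate and $L\ge2$ equally spaced exercise dates. The basis consists of the polynomials of degree less than $m$ in the log-price, and immediate exercise is assumed not to be optimal. Let $\rho=1-1/L$. The upper limit of the $m$-th root of the price error is $\rho^{L/(2L-1)}$ for regression on all paths, and $\rho$ if exercise out of the money is forbidden. It is $\rho(1-u)$ for regression on the in-the-money paths, where $u$ is the real root of $(L-1)u^3+3u=2$. Asymptotically, each further digit therefore costs of the order of $L$ basis functions in the first two cases, and $L^{1/3}$ in the third. We also show that, for $L\ge4$ and $m=\lceil\sqrt{2L}\log N\rceil$, the all-paths estimator based on $N$ paths is within $N^{-1/2+o(1)}$ of the true price in probability, but at distance $N^{-\beta+o(1)}$, with $\beta<1/2$, from its own infinite-sample limit.

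**Key words:** Bermudan options, optimal stopping, least squares regression, lower bounds, orthogonal polynomials

**JEL Classification:** C63, G13

**Mathematics Subject Classification (2020):** 91G60, 60G40, 42C05

## 1 Introduction

The algorithm of Longstaff and Schwartz [8] prices an option with early exercise by regressing simulated cash flows on $m$ functions of the state. Clément, Lamberton and Protter [3] split its error into two parts. The first comes from replacing conditional expectations by exact projections, which turns the price $U_0$ into a number $U_0^m$. The second comes from estimating $U_0^m$ by a quantity $U_0^{m,N}$ computed from $N$ paths. They obtain a central limit theorem for the second part. For the first, they prove that $U_0^m\to U_0$, without a rate.

The algorithm studied in [3] differs from the original one in that it uses all paths, whereas [8] discards those that are out of the money. Longstaff and Schwartz report that keeping all paths may call for more than two or three times as many basis functions. Remark 2.1 of [3] mentions this numerical advantage, but the theory there is the same for both versions.

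Later work by Stentoft [10], Egloff [4] and Zanger [15] gives upper bounds in terms of smoothness or of errors of best approximation. The known lower bounds concern sampling. Glasserman and Yu [6] and Gerhold [5] bound the worst-case error of the estimated coefficients, and Belomestny [1] proves minimax bounds in $N$ over classes of models. We know of no earlier determination of the rate of $U_0-U_0^m$ for a standard option, and of no theorem showing that the two versions converge at different rates.

We settle both points for the Black–Scholes put with a positive interest rate, $L\ge2$ equally spaced dates and polynomials in the log-price, assuming that immediate exercise is not optimal. We compare three rules: (I) the rule of [3]; (II) the same rule with exercise out of the money forbidden; (III) in-the-money regression. Let $\rho=1-1/L$, and let $u$ be the real root of $(L-1)u^3+3u=2$. We prove that $\sup_{k\ge m}(U_0-U_0^k)=\theta^{m+o(m)}$, where $\theta$ is respectively
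$$\theta_{\rm I}=\rho^{L/(2L-1)},\qquad \theta_{\rm II}=\rho,\qquad \theta_{\rm III}=\rho(1-u).$$
These numbers do not depend on the spot, strike, volatility, interest rate or maturity.

As $\varepsilon\to0$, the number of basis functions beyond which the error stays below $\varepsilon$ is thus equivalent to $\log(1/\varepsilon)/\log(1/\theta)$. For large $L$, the factor $1/\log(1/\theta)$ behaves like $2L$, $L$ and $(L/2)^{1/3}$ respectively. Here are some values.

| $L$ | $\theta_{\rm I}$ | $\theta_{\rm II}$ | $\theta_{\rm III}$ | basis size for (I) divided by that for (III) |
|---|---|---|---|---|
| 2 | 0.630 | 0.5 | 0.202 | 3.5 |
| 5 | 0.883 | 0.8 | 0.4 | 7.4 |
| 50 | 0.990 | 0.98 | 0.7 | 35.0 |

The lower bound for (I) also limits the Monte-Carlo results of [3]. For $L\ge4$ and $m=\lceil\sqrt{2L}\log N\rceil$, we show that $U_0^{m,N}-U_0^m$ is of order $N^{-\beta+o(1)}$ with $\beta<1/2$, although $U_0^{m,N}-U_0$ is at most $N^{-1/2+o(1)}$, both in probability. The two parts of the error then cancel to leading order.

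The rates have different origins. Rule (I) loses most by exercising worthless options far out of the money, where the regression polynomial oscillates around zero. Rules (II) and (III) lose by misplacing the exercise boundary. For (III), the strike becomes an endpoint of the regression interval, and polynomials resolve fine detail best near an endpoint. The main work is to turn this into an exact exponent. We get the upper bound from a contour integral, and the matching lower bound from a recurrence satisfied by the regression coefficients.

Section 2 defines the rules and relates the price error to the regression error. Sections 3 and 4 treat regression on all paths and on in-the-money paths. Section 5 deals with the Monte-Carlo procedure.

## 2 The algorithms and notations

### 2.1 The model and the three rules

Fix $r,\sigma,K,S_0,T>0$ and an integer $L\ge2$. Let $W$ be a Brownian motion, $t_j=jT/L$, and
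$$S_j=S_0e^{(r-\sigma^2/2)t_j+\sigma W_{t_j}},\qquad Z_j=e^{-rt_j}(K-S_j)^+,\qquad 0\le j\le L.$$
As state variables we take $X_0=0$ and $X_j=-W_{t_j}/\sqrt{t_j}$, which has the standard normal density $\varphi$. For $j\ge1$ we have $Z_j=f_j(X_j)$, where
$$f_j=g_j^+,\qquad g_j(x)=Ke^{-rt_j}\big(1-e^{-\sigma_j(x-\kappa_j)}\big),$$
$\sigma_j=\sigma\sqrt{t_j}$ and $\sigma_j\kappa_j=\log(S_0/K)+(r-\sigma^2/2)t_j$. The option is in the money when $X_j>\kappa_j$.

With $\rho_j=j/(j+1)$, so that $\rho=\rho_{L-1}$, the transition operator from date $j\ge1$ is
$$Q_jv(x)=\sqrt{\frac{j+1}{2\pi}}\int v(y)\exp\Big(-\frac j2\big(x-y/\sqrt{\rho_j}\big)^2\Big)dy. \tag{2.1}$$
The value and continuation functions are given by $V_L=f_L$, $C_j=Q_jV_{j+1}$ and $V_j=\max(f_j,C_j)$. The price is $U_0=\max(Z_0,C_0)$, with $C_0=\mathbb EV_1(X_1)$.

**We assume throughout that $Z_0<U_0$.** This holds, for instance, if $S_0\ge K$. Otherwise the approximations below all equal $U_0$.

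Let $\mathcal P_m$ be the space of polynomials of degree less than $m$. Put $I_j=\mathbb R$ for rules (I) and (II), and $I_j=(\kappa_j,\infty)$ for rule (III). Starting from $\tau_L=L$, define for $j=L-1,\dots,1$
$$q_j^m=\arg\min_{q\in\mathcal P_m}\mathbb E\,\mathbf 1_{\{X_j\in I_j\}}\big(Z_{\tau_{j+1}}-q(X_j)\big)^2 .$$
Under rule (I), we set $\tau_j=j$ if $Z_j\ge q_j^m(X_j)$. Under rules (II) and (III), we set $\tau_j=j$ if moreover $Z_j>0$. In all other cases $\tau_j=\tau_{j+1}$. Finally,
$$U_0^m=\max(Z_0,\mathbb EZ_{\tau_1}).$$

*Remark 2.1* Rule (I) is that of [3, Sect. 2.1], and rule (III) is that of [3, Remark 2.1]. Our basis satisfies the totality assumption of [3]. The powers of $S_j$ would not satisfy it for rule (I), since $\sin(2\pi X_j/\sigma_j)$ is orthogonal to all of them. Our results say nothing about that basis.

### 2.2 Notation and preliminary estimates

The letters $c,c'$ denote positive constants, independent of $m$, $k$ and $N$, which may change from line to line. We write $\|\cdot\|_j$ for the norm of $L^2(I_j,\varphi\,dx)$ and $h_k$ for the orthonormal Hermite polynomials. Recall that $Q_jh_k=\rho_j^{k/2}h_k$.

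**Lemma 2.1** *Let $1\le j\le L-1$. The function $v_{j+1}=V_{j+1}-g_{j+1}$ satisfies $0\le v_{j+1}(x)\le c'e^{c'|x|}$ and vanishes for large $x$. There is a constant $d_j>0$ such that*
$$C_j=g_j-d_j+Q_jv_{j+1}. \tag{2.2}$$
*The function $C_j-f_j$ changes sign at a single point $b_j>\kappa_j$, and*
$$|C_j(x)-f_j(x)|\ge c\min(1,|x-b_j|)\quad\text{for }x\ge\kappa_j. \tag{2.3}$$

*Proof* The discounted stock is a martingale, so (2.2) holds with $d_j=K(e^{-rt_j}-e^{-rt_{j+1}})$. The bounds on $v_{j+1}$ are clear.

Suppose that $v_{j+1}$ is nonincreasing, nonconstant and zero for large $x$, as is true of $v_L=g_L^-$. Then $C_j-g_j$ has a strictly negative derivative and tends to $-d_j$ at $+\infty$. It is positive on $(-\infty,\kappa_j]$, because $C_j>0\ge g_j$ there. This gives $b_j$ and (2.3). The function $v_j=(C_j-g_j)^+$ inherits the properties assumed of $v_{j+1}$. □

From (2.1) we also get, with $a=(L-1)/2$,
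$$C_j(x)\ge ce^{-ax^2-c'|x|}\quad(x\in\mathbb R),\qquad C_{L-1}(x)\le c'e^{-ax^2+c'|x|}\quad(x\le0). \tag{2.4}$$
For the first inequality, restrict the integral to $y\in[\kappa_{j+1}+1,\kappa_{j+1}+2]$. For the second, use $f_L\le K\mathbf 1_{(\kappa_L,\infty)}$.

Now consider any rule which stops at date $j<L$ when $X_j$ lies in a Borel set $E_j$, and let $\tau_j$ be its first stopping date from $j$ on. Define the local loss
$$\ell_j=V_j-f_j\mathbf 1_{E_j}-C_j\mathbf 1_{E_j^c},\qquad \ell_L=0.$$
It equals $|f_j-C_j|$ where the decision is wrong, and zero elsewhere. At a point where the decision is made by comparing $f_j$ with a function $q$, we have
$$\ell_j\le|q-C_j|,\qquad \ell_j\,|f_j-C_j|\le(q-C_j)^2. \tag{2.5}$$
Under rules (II) and (III), $\ell_j=0$ on $(-\infty,\kappa_j]$.

Let $M_j=\sum_{i=j+1}^{\tau_{j+1}}\big(V_i(X_i)-C_{i-1}(X_{i-1})\big)$. Then $|M_j|\le LK$ and $\mathbb E(M_j\mid X_j)=0$. We have $V_i=C_i+\ell_i$ before stopping and $V_i=f_i+\ell_i$ upon stopping. Hence, on every path,
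$$Z_{\tau_{j+1}}=C_j(X_j)+M_j-\sum_{i=j+1}^{\tau_{j+1}}\ell_i(X_i),\qquad0\le j\le L-1. \tag{2.6}$$
In particular, for each of our three rules,
$$U_0-U_0^m=\min(U_0-Z_0,\mathcal L_m),\qquad \mathcal L_m=\sum_{j=1}^{L-1}\mathbb E\,\mathbf 1_{\{\tau_1\ge j\}}\ell_j(X_j). \tag{2.7}$$
It is therefore enough to study $\mathcal L_m$. The next lemma combines the recursion behind [3, Theorem 3.1] with a margin argument of the type used in [1].

**Lemma 2.2** *Let $\varepsilon_m=\max_j\inf_{p\in\mathcal P_m}\|C_j-p\|_j$. For each rule,*
$$\|q_j^m-C_j\|_j\le2^L\varepsilon_m\le2^LK\rho^{m/2}. \tag{2.8}$$
*Suppose that $\varepsilon_m\le\theta^{m/2+o(m)}$ for some $\theta<1$. Then $\|q_j^m-C_j\|_{C^1(J)}\le\theta^{m/2+o(m)}$ for every compact interval $J\subset(\kappa_j,\infty)$, and*
$$\mathbb E\,\ell_j(X_j)\mathbf 1_{\{X_j>\kappa_j\}}\le\theta^{m+o(m)}.$$
*In particular, $\mathcal L_m\le\theta^{m+o(m)}$ for rules (II) and (III).*

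*Proof* Project (2.6). The projection of $M_j$ is zero, so (2.5) gives
$$\|q_j^m-C_j\|_j\le\varepsilon_m+\sum_{i=j+1}^{L-1}\|q_i^m-C_i\|_i .$$
This proves the first inequality in (2.8). The second follows by truncating the Hermite expansion of $Q_jV_{j+1}$.

For $p\in\mathcal P_{k+1}$, the Legendre expansion on $J$ and Markov's inequality give $\|p\|_{C^1(J)}\le c'k^3\|p\|_j$. Applying this to each term of
$$C_j-q_j^m=\sum_{k\ge m}(q_j^{k+1}-q_j^k) \tag{2.9}$$
yields the bound in $C^1(J)$.

Take $J$ centered at $b_j$, and let $\delta_m=\sup_J|q_j^m-C_j|$. By (2.3) and (2.5), we have $\ell_j\le\delta_m\mathbf 1_{\{c|x-b_j|\le\delta_m\}}$ on $J$, and $\ell_j\le c'(q_j^m-C_j)^2$ on $(\kappa_j,\infty)\setminus J$. Integrating gives the result. □

Let $(p_k)$ be the orthonormal polynomials of $L^2(I_{L-1},\varphi\,dx)$, and put $\gamma_k=\langle C_{L-1},p_k\rangle$ and $b=b_{L-1}$. The last regression has an exact target, so its error is
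$$R_m:=C_{L-1}-q_{L-1}^m=\sum_{k\ge m}\gamma_kp_k .$$

**Lemma 2.3** *For rules (II) and (III), and all large $k$,*
$$\max(\mathcal L_k,\mathcal L_{k+1})\ge c\,\big(\gamma_kp_k(b)\big)^2.$$

*Proof* Let $J\subset(\kappa_{L-1},\infty)$ be a compact interval centered at $b$. By Lemma 2.2, the functions $q_{L-1}^k-f_{L-1}$ are uniformly Lipschitz on $J$, and their value $-R_k(b)$ at $b$ tends to zero. The decision is therefore constant on $\{|x-b|<c|R_k(b)|\}$, and it is wrong on one half of this interval. On that half, $\ell_{L-1}(x)\ge c|x-b|$.

These rules never stop out of the money. Hence
$$\mathbb P(\tau_1\ge L-1\mid X_{L-1}=x)\ge\mathbb P(X_j<\kappa_j\text{ for }1\le j\le L-2\mid X_{L-1}=x)\ge c$$
for $x\in J$. It follows that $\mathcal L_k\ge cR_k(b)^2$. To conclude, note that $R_k(b)-R_{k+1}(b)=\gamma_kp_k(b)$. □

## 3 Regression on all paths

**Theorem 3.1** *In the setting of Sect. 2.1, rule (I) satisfies*
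$$\lim_{m\to\infty}(U_0-U_0^m)^{1/m}=\rho^{L/(2L-1)},$$
*and rule (II) satisfies*
$$\lim_{m\to\infty}\Big(\sup_{k\ge m}(U_0-U_0^k)\Big)^{1/m}=\rho .$$

We use Cramér's inequality $|h_k(x)|\le c'e^{x^2/4}$ and the Plancherel–Rotach formula [11, Theorem 8.22.9]. The latter says that, for $x=2\sqrt{k+1/2}\cos\vartheta$ and uniformly for $\vartheta$ in a compact subset of $(0,\pi)$,
$$e^{-x^2/4}h_k(x)=\Big(\frac2{\pi k}\Big)^{1/4}\frac{\sin\Phi(k,x)+O(1/k)}{\sqrt{\sin\vartheta}}, \tag{3.1}$$
where $\Phi=(\frac k2+\frac14)(\sin2\vartheta-2\vartheta)+\frac{3\pi}4$. Treating $k$ as a real variable, one finds
$$\partial_k\Phi=-\vartheta,\qquad\partial_x\Phi=\sqrt{k+1/2}\,\sin\vartheta. \tag{3.2}$$
For fixed $x$, formula (3.1) becomes
$$e^{-x^2/4}h_k(x)=\Big(\frac2{\pi k}\Big)^{1/4}\big[\cos(x\sqrt k-k\pi/2)+o(1)\big]. \tag{3.3}$$

**Lemma 3.1** *For rules (I) and (II), there is $c_0>0$ such that*
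$$\gamma_k=-c_0\,\rho^{k/2}k^{-5/4}\big[\cos(\kappa_L\sqrt k-k\pi/2)+o(1)\big].$$

*Proof* In the sense of distributions,
$$f_L''+\sigma_Lf_L'=K\sigma_Le^{-rT}\delta_{\kappa_L}. \tag{3.4}$$
Let $s_k=\langle f_L',h_k\rangle=\sqrt{k+1}\,\langle f_L,h_{k+1}\rangle$. Testing (3.4) against $h_k\varphi$ gives
$$\sqrt{k+1}\,s_{k+1}+\sigma_Ls_k=c\,h_k(\kappa_L).$$
Since $(s_k)$ is bounded, this shows first that $s_k=O(k^{-1/2})$, and then that $\sqrt{k+1}\,s_{k+1}=c\,h_k(\kappa_L)+O(k^{-1/2})$. Now use (3.3) and $\gamma_k=\rho^{k/2}\langle f_L,h_k\rangle$. □

*Proof of Theorem 3.1 for rule (II)* The upper bound is Lemma 2.2 with $\theta=\rho$. For even $k$, Lemma 3.1 and (3.3) give
$$|\gamma_kh_k(b)|=c\,\rho^{k/2}k^{-3/2}\big|\cos(\kappa_L\sqrt k)\cos(b\sqrt k)+o(1)\big|.$$
The function $t\mapsto\cos(\kappa_Lt)\cos(bt)$ is Lipschitz, almost periodic and equal to $1$ at $0$. It thus exceeds $1/2$ somewhere in every interval of a certain fixed length. Hence, for large $m$, some even $k\in[m,m+c'\sqrt m]$ satisfies $\cos(\kappa_L\sqrt k)\cos(b\sqrt k)\ge1/4$. Lemma 2.3 gives the lower bound. □

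*Proof of Theorem 3.1 for rule (I)* Define $\xi_0\in(0,1)$ by $\xi_0^2=2\log(1/\rho)/(2L-1)$. Then
$$\rho^{1/2}=e^{-(a+1/4)\xi_0^2},\qquad\theta_{\rm I}=e^{-(a+1/2)\xi_0^2}.$$

*Upper bound.* We split $\mathbb E\ell_j(X_j)$ into three parts.

- By Lemma 2.2, the half-line $(\kappa_j,\infty)$ contributes at most $\rho^{m+o(m)}$, and $\rho<\theta_{\rm I}$.
- On $[-\xi_0\sqrt m,\kappa_j]$ we have $\ell_j\le(q_j^m-C_j)^2/C_j$. By (2.4) and (2.8), this interval contributes at most $\rho^me^{a\xi_0^2m+o(m)}=\theta_{\rm I}^{m+o(m)}$.
- By (2.5), (2.8) and the Cauchy–Schwarz inequality, the remaining half-line contributes at most $c'\rho^{m/2}e^{-\xi_0^2m/4}=c'\theta_{\rm I}^m$.

*Lower bound.* Choose $\xi\in(\xi_0,1)$ close enough to $\xi_0$ that there is a number $\xi'$ with
$$\xi\sqrt{(L-2)/(L-1)}<\xi'<\xi_0 .$$
We first find an interval near $-\xi\sqrt m$ on which the rule stops at date $L-1$.

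Let $2\cos\vartheta=-\xi$ and $x=-\xi\sqrt m+t/\sqrt m$, with $0\le t\le4\pi/\sin\vartheta$. Put $\Phi_m=\Phi(m,-\xi\sqrt m)$ and $\omega_m=\kappa_L\sqrt m-m\pi/2$. For fixed $l$, (3.2) gives
$$\Phi(m+l,x)=\Phi_m-l\vartheta+t\sin\vartheta+o(1).$$
Formula (3.1) applies uniformly to all $k\ge m$, so that $|\gamma_kh_k(x)|e^{-x^2/4}\le c'\rho^{k/2}k^{-3/2}$. We may therefore pass to the limit term by term in $R_m$. With $z=\sqrt\rho\,e^{-i\vartheta}$, we have
$$\sum_{l\ge0}z^l\cos(\omega_m-l\pi/2)=\frac{\cos\omega_m+z\sin\omega_m}{1+z^2}=:A_m,$$
and we obtain, uniformly in $t$,
$$e^{-x^2/4}R_m(x)=-c\,\rho^{m/2}m^{-3/2}\Big[\operatorname{Im}\big(A_me^{i(\Phi_m+t\sin\vartheta)}\big)+o(1)\Big].$$

Since $z$ is not real, $|A_m|$ is bounded away from zero. So there is an interval $J_m$ of length $m^{-1/2}$, at distance $O(m^{-1/2})$ from $-\xi\sqrt m$, on which
$$R_m\ge\exp\big(-(a+\tfrac14)\xi_0^2m+\tfrac14\xi^2m-o(m)\big).$$
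On the other hand, $C_{L-1}=\exp(-a\xi^2m+o(m))$ on $J_m$, by (2.4). As $\xi>\xi_0$, it follows that $q_{L-1}^m<0$ on $J_m$ for large $m$. The rule stops there with zero payoff, and $\ell_{L-1}=C_{L-1}$.

It remains to check that paths reach $J_m$ without having been stopped. Cramér's inequality gives $|p(x)|\le c'\sqrt k\,\|p\|_je^{x^2/4}$ for $p\in\mathcal P_k$. By (2.8) and (2.9),
$$|q_j^m(x)-C_j(x)|\le\rho^{m/2+o(m)}e^{x^2/4}.$$
Comparing with (2.4), and using $\xi'<\xi_0$, we see that $q_j^m>0$ on $[-\xi'\sqrt m,\kappa_j]$ for large $m$. The rule does not stop on this interval.

Given $X_{L-1}=x$, the variable $X_j$ is normal with mean $x\sqrt{j/(L-1)}$ and variance at most $1$. Uniformly for $x\in J_m$, the conditional probability that $X_j\in[-\xi'\sqrt m,\kappa_j]$ for all $1\le j\le L-2$ therefore tends to $1$. Thus, for large $m$,
$$\mathcal L_m\ge\frac12\int_{J_m}C_{L-1}\,\varphi\,dx=\exp\big(-(a+\tfrac12)\xi^2m+o(m)\big).$$
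Letting $\xi\downarrow\xi_0$ completes the proof. □

## 4 Regression on in-the-money paths

**Theorem 4.1** *In the setting of Sect. 2.1, rule (III) satisfies*
$$\lim_{m\to\infty}\Big(\sup_{k\ge m}(U_0-U_0^k)\Big)^{1/m}=\rho(1-u),$$
*where $u$ is the real root of $(L-1)u^3+3u=2$.*

For $j\ge1$, let $u_j\in(0,2/3)$ be the unique real root of $ju^3+3u=2$, and put $\theta_j=\rho_j(1-u_j)$. The sequence $(\theta_j)$ is increasing, with $\theta_1>1/6$ and $\theta_{L-1}=\theta_{\rm III}$. The cubic
$$\chi_j(w)=j(w+1)^3+3w+1$$
has the single real root $u_j-1$, and the product of its roots is $-1/\rho_j$. Its two nonreal roots thus have modulus $\theta_j^{-1/2}$.

When working at date $j$, we translate the state by $\kappa_j$. The regression then takes place on $(0,\infty)$ with weight $\varphi(x+\kappa_j)$. The orthonormal polynomials of this weight, again denoted by $p_k$, satisfy
$$xp_k=\alpha_{k+1}p_{k+1}+\beta_kp_k+\alpha_kp_{k-1},\qquad\alpha_k\sim\sqrt{k/3},\quad\beta_k\sim2\sqrt{k/3}. \tag{4.1}$$
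These asymptotics are the case of a quadratic exponent in Vanlessen [13, Theorem 2.1 and Remark 2.2], which covers all weights $e^{-Q}$ on $(0,\infty)$ with $Q$ a polynomial with positive leading coefficient.

### 4.1 The upper bound

Let $B=4/\sqrt3$, and let $\nu$ be the average over $s\in(0,1)$ of the arcsine laws on $[0,B\sqrt s]$. Its density is at least $2(1-t^2/B^2)/(\pi B)$ at each $t\in(0,B)$.

By (4.1) and Gershgorin's theorem, the zeros of $p_m$ lie in $[0,(B+1)\sqrt m]$ for large $m$. After division by $\sqrt m$, their empirical distribution converges to $\nu$. This is a special case of [7], and it follows directly by taking traces of powers of the Jacobi matrix. The leading coefficient of $p_m$ is $p_0/(\alpha_1\cdots\alpha_m)$. Hence, locally uniformly on $\mathbb C\setminus[0,\infty)$,
$$\frac1m\log|p_m(\sqrt m\,\zeta)|\to G(\zeta):=\int\log|\zeta-t|\,d\nu(t)-\int_0^1\log\sqrt{s/3}\,ds. \tag{4.2}$$

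Define $w=w(\zeta)$ by $\sqrt3\,\zeta=(w+1)^2/w$ and $|w|\ge1$. The formula for the potential of the arcsine law gives
$$G(\zeta)=\int_0^1\log|w(\zeta/\sqrt s)|\,ds.$$
In particular, $G$ is continuous and nonnegative on $\mathbb C$, and it tends to infinity at infinity.

In the upper half-plane, put
$$\mathcal G(\zeta)=\log w+\frac{(w+1)(3w+1)}{6w^2}.$$
From $\zeta\,dw/d\zeta=w(w+1)/(w-1)$ we obtain
$$\zeta\mathcal G'(\zeta)=\frac{(w+1)(3w+1)}{3w^2},\qquad\mathcal G(\zeta)-\tfrac12\zeta\mathcal G'(\zeta)=\log w. \tag{4.3}$$
The second identity says that $\frac d{ds}\big[s\,\mathcal G(\zeta/\sqrt s)\big]=\log w(\zeta/\sqrt s)$. Therefore $G=\operatorname{Re}\mathcal G$.

For $\zeta=\xi+i\eta$, define
$$H(\zeta)=\frac j2\big(\eta^2-(\xi^+)^2\big)-G(\zeta).$$

**Lemma 4.1** *There is a continuous function $\eta:\mathbb R\to[0,1]$ such that $H(\xi+i\eta(\xi))\le\frac12\log\theta_j$ for all real $\xi$.*

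*Proof* We minimize $H$ on each vertical line. (The resulting curve also appears in Biane's study of free convolution [2].) By (4.2), the function $s\mapsto H(\xi+i\sqrt s)$ is strictly convex on $[0,\infty)$, with derivative
$$\frac j2-\frac12\int\frac{d\nu(t)}{(\xi-t)^2+s}.$$
This derivative is nonnegative for $s\ge1$. So $\eta\mapsto H(\xi+i\eta)$ has a unique minimizer $\eta(\xi)$ on $[0,\infty)$, which lies in $[0,1]$ and depends continuously on $\xi$. If $0\le\xi<B$, the derivative tends to $-\infty$ as $s\to0$, and hence $\eta(\xi)>0$.

Let $\mu(\xi)=H(\xi+i\eta(\xi))$. For each fixed $\eta$, the function $H$ is nondecreasing in $\xi$ on $(-\infty,0]$ and nonincreasing on $[B,\infty)$. The same is then true of $\mu$, which thus attains its maximum over $\mathbb R$ at some $\xi_1\in[0,B]$.

If $\xi_1=B$, then $\mu(\xi_1)\le H(B)\le-8/3<\frac12\log\theta_j$.

If $\xi_1<B$, the point $\zeta=\xi_1+i\eta(\xi_1)$ lies in the open upper half-plane, where $H$ is $C^1$. Since the minimizer is unique, the envelope theorem shows that $\mu$ is differentiable at $\xi_1$, with $\mu'(\xi_1)=\partial_\xi H(\zeta)$. Both partial derivatives of $H$ therefore vanish at $\zeta$.

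For $\xi\ge0$, the function $H$ and its gradient agree with those of $-\operatorname{Re}(j\zeta^2/2+\mathcal G)$. Thus
$$j\zeta^2+\zeta\mathcal G'(\zeta)=0.$$
By (4.3), this means that $(w+1)\chi_j(w)=0$. As $w$ is not real, $|w|=\theta_j^{-1/2}$. Using (4.3) again,
$$\mu(\xi_1)=-\operatorname{Re}\big(\mathcal G-\tfrac12\zeta\mathcal G'\big)=-\log|w|=\tfrac12\log\theta_j.\qquad\square$$

**Lemma 4.2** *For rule (III) and $1\le j\le L-1$, we have $\inf_{p\in\mathcal P_m}\|C_j-p\|_j\le\theta_j^{m/2+o(m)}$.*

*Proof* The Hermite coefficients of $g_j-d_j$ are $O(\sigma_j^k/\sqrt{k!})$. By (2.2), it is enough to approximate the entire function $F(z)=Q_jv_{j+1}(\kappa_j+z)$.

By (2.1) and Lemma 2.1,
$$F(z)=\int_{-\infty}^{s_0}e^{-j(z-s)^2/2}\,\tilde v(s)\,ds$$
for some real $s_0$, with $0\le\tilde v(s)\le c'e^{c'|s|}$. When $s\le s_0\le x$, we have $(x-s)^2\ge(x-s_0)^2+(s_0-s)^2$. It follows that
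$$|F(x+iy)|\le c'\exp\Big(\frac j2\big(y^2-(x^+)^2\big)+c'|x|\Big). \tag{4.4}$$

Fix $\epsilon>0$. Choose $A>B+1$ so large that $\frac j2(4-A^2)\le\frac12\log\theta_j$, and that $H(-A+i\eta)\le\frac12\log\theta_j$ for $|\eta|\le2$. By Lemma 4.1 and the continuity of $H$, there is a piecewise linear function $\eta_1:[-A,A]\to(0,2]$ on whose graph $H\le\frac12\log\theta_j+\epsilon$. Extend $\eta_1$ by the constant $\eta_1(A)$ to $[A,\infty)$.

Let $\Lambda$ be the positively oriented contour made of the graphs of $\pm\eta_1$ and the vertical segment joining them at $\xi=-A$. It surrounds $[0,\infty)$ at a positive distance. Let $\Pi\in\mathcal P_m$ interpolate $F$ at the zeros of $p_m$. Hermite's formula [14] gives, for $x\ge0$,
$$F(x)-\Pi(x)=\frac{p_m(x)}{2\pi i}\int_{\sqrt m\Lambda}\frac{F(z)}{p_m(z)(z-x)}\,dz .$$
The unbounded contour is justified by (4.4). Since $p_m$ has norm one,
$$\|F-\Pi\|_j\le c'\int_\Lambda\frac{|F(\sqrt m\,\zeta)|}{|p_m(\sqrt m\,\zeta)|}\,|d\zeta|.$$

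On the part of $\Lambda$ where $\xi\le A$, the integrand is at most $e^{mH(\zeta)+o(m)}$, uniformly, by (4.2) and (4.4). On the two remaining half-lines, $|p_m(\sqrt m\,\zeta)|$ increases with $\xi$, because all the zeros lie to the left. It is thus at least $e^{-o(m)}$, and by (4.4) these half-lines contribute at most $\exp(\frac j2(4-A^2)m+o(m))$.

Altogether, $\|F-\Pi\|_j\le\theta_j^{m/2}e^{\epsilon m+o(m)}$, and $\epsilon$ is arbitrary. □

Since $\theta_j\le\theta_{\rm III}$ for $j\le L-1$, Lemmas 2.2 and 4.2 prove the upper bound in Theorem 4.1.

### 4.2 The lower bound

We now take $j=L-1$. In view of Lemma 2.3, we need indices $k$ for which neither $\gamma_k$ nor $p_k(b)$ is too small. We use the following form of Perron's theorem, due to Pituk [9, Theorem 1].

*If vectors $y_k\in\mathbb C^d$ satisfy $y_{k+1}=A_ky_k$, and the matrices $A_k$ converge to $A$, then either $y_k=0$ for all large $k$, or $|y_k|^{1/k}$ converges to the modulus of an eigenvalue of $A$.*

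**Lemma 4.3** *For rule (III), we have $\max_{k\le l\le k+8}|\gamma_l|\ge\theta_{\rm III}^{k/2+o(k)}$.*

*Proof* Let $D=x\,d/dx$. For a smooth function $F$ such that $F$ and $F'$ have polynomial growth, write $F_k=\langle F,p_k\rangle$. Integration by parts produces no boundary term, and gives
$$\langle DF,p_k\rangle=\langle F,D^*p_k\rangle,\qquad D^*p=-Dp-p+x(x+\kappa_j)p .$$
The polynomial $D^*p_k$ has degree $k+2$. Its coefficient on $p_l$ is $\langle Dp_l,p_k\rangle$, which is $0$ for $l<k$ and $k$ for $l=k$. For $l>k$, this coefficient is $\langle p_l,x(x+\kappa_j)p_k\rangle$. Hence
$$\begin{aligned}(DF)_k&=kF_k+\alpha_{k+1}(\beta_k+\beta_{k+1}+\kappa_j)F_{k+1}+\alpha_{k+1}\alpha_{k+2}F_{k+2},\\ (xF)_k&=\alpha_kF_{k-1}+\beta_kF_k+\alpha_{k+1}F_{k+1}.\end{aligned} \tag{4.5}$$

Write $C$ for $C_{L-1}$ in the translated variable. Applying $Q_j$ to (3.4), and using $\sqrt\rho\,\sigma_L=\sigma_j$, we get
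$$C''+\sigma_jC'=c\,e^{-j(x-x_0)^2/2}$$
for some real $x_0$. The function $\Gamma(x)=c\,x^2e^{-j(x-x_0)^2/2}$ therefore satisfies
$$\Gamma=(D^2-D+\sigma_jxD)C,\qquad\big(D-2+jx(x-x_0)\big)\Gamma=0. \tag{4.6}$$

By (4.5), the first identity expresses $\Gamma_k$ as a combination of $\gamma_{k-1},\dots,\gamma_{k+4}$ with coefficients $O(k^2)$. Since $|\gamma_k|\le\varepsilon_k\le K\rho^{k/2}$, the sequence $(\Gamma_k)$ decays geometrically. It is not eventually zero, because $(p_k)$ is complete and $\Gamma$ is not a polynomial.

The second identity in (4.6) is a linear recurrence on $\Gamma_{k-2},\dots,\Gamma_{k+2}$. After division by $k/3$, its coefficients converge, by (4.1) and (4.5). The limiting characteristic polynomial is
$$\lambda^2(\lambda^2+4\lambda+3)+j(\lambda+1)^4=(\lambda+1)\,\lambda^3\chi_j(1/\lambda).$$
It has degree four, and its roots have moduli $1$, $1/(1-u_j)$ and $\theta_j^{1/2}$, the last one twice. Only the last modulus is less than $1$. Pituk's theorem therefore gives
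$$|(\Gamma_{k+1},\dots,\Gamma_{k+4})|^{1/k}\to\theta_j^{1/2}.$$
These four numbers are combinations of $\gamma_k,\dots,\gamma_{k+8}$ with coefficients $O(k^2)$, which proves the lemma. □

*Proof of Theorem 4.1* Only the lower bound remains. We continue to write $b$ for the exercise boundary after translation.

By (4.1), the sequence $p_k(b)$ satisfies a recurrence with limiting characteristic polynomial $(\lambda+1)^2$. Two consecutive terms never vanish together. So $n_m=|(p_m(b),p_{m+1}(b))|$ satisfies $n_m^{1/m}\to1$, by Pituk's theorem.

Put $s_l=(-1)^lp_{m+l}(b)/n_m$ for $0\le l\le17$. The recurrence shows that, as $m\to\infty$,
$$s_l=s_0+l(s_1-s_0)+o(1),\qquad s_0^2+s_1^2=1 .$$
If two of the $|s_l|$ were less than $1/100$, we would have $|s_1-s_0|\le0.02+o(1)$. This would give $|s_0|,|s_1|\le0.35+o(1)$, which is impossible for large $m$.

Among these eighteen indices there are thus nine consecutive ones with $|s_l|\ge1/100$. By Lemma 4.3, some $k\in[m,m+17]$ satisfies
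$$|\gamma_kp_k(b)|\ge\theta_{\rm III}^{m/2+o(m)}.$$
Lemma 2.3 and (2.7) complete the proof. □

*Remark 4.1* The lower bounds for rules (II) and (III) come from the regression error at the single point $b$, which oscillates with $m$. This is why they are stated for the supremum over $k\ge m$. For rule (III), the proof shows that the rate is attained in every block of nineteen consecutive values of $m$.

## 5 The Monte-Carlo procedure with a growing basis

We return to rule (I). Given $N$ independent paths $X^{(n)}$, the procedure of [3] replaces the expectations in Sect. 2.1 by averages over these paths. It produces polynomials $\hat q_j$, a sample mean $\hat q_0$ of the resulting cash flows, and the estimator $U_0^{m,N}=\max(Z_0,\hat q_0)$.

For fixed $m$, we have $U_0^{m,N}\to U_0^m$ almost surely, by [3, Theorem 3.2]. That theorem requires $\mathbb P(q_j^m(X_j)=Z_j)=0$. This holds here because $g_j$ is not a polynomial, and because $q_j^m$, having the positive mean $\mathbb EZ_{\tau_{j+1}}$, is not the zero polynomial.

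**Theorem 5.1** *In the setting of Sect. 2.1, consider rule (I) with $m=\lceil\sqrt{2L}\log N\rceil$. As $N\to\infty$,*
$$U_0^{m,N}-U_0=O_{\mathbb P}\big(N^{-1/2}(\log N)^{3/2}\big). \tag{5.1}$$
*If $L\ge4$, then $\beta=\sqrt{2L}\log(1/\theta_{\rm I})$ is less than $1/2$, and*
$$\frac{\log|U_0^{m,N}-U_0^m|}{\log N}\to-\beta\quad\text{in probability}. \tag{5.2}$$

Equip $\mathbb R^N$ with the norm $\|v\|_N^2=N^{-1}\sum_nv_n^2$. Let $\hat P_j$ be the orthogonal projection onto $\{(p(X_j^{(n)}))_n:p\in\mathcal P_m\}$, so that $\hat P_0$ is the sample mean. For $q\in\mathcal P_m^{L-1}$, let $M_j(q)\in\mathbb R^N$ be the vector of values of $M_j$ on the sample, for the rule with stopping sets $E_i=\{f_i\ge q_i\}$.

The next lemma is a standard empirical process estimate, of the kind used in [4, 15]. For the tools in its proof, see [12, Sects. 2.2, 2.3 and 2.6].

**Lemma 5.1** *For $N\ge2$ and $0\le j\le L-1$,*
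$$\mathbb E\sup_q\|\hat P_jM_j(q)\|_N\le c'm\sqrt{(\log N)/N}.$$

*Proof* Given $(X_j^{(n)})_n$, the projection $\hat P_j$ is fixed, and the coordinates of $M_j(\cdot)$ are independent and centered. By symmetrization, at the cost of a factor $2$, we may multiply these coordinates by independent random signs.

Now condition on all the paths. The sets $\{f_i\ge q_i\}$ form a class of Vapnik–Chervonenkis dimension at most $m+1$. By Sauer's lemma, $M_j(q)$ takes at most $(N+1)^{(m+1)L}$ values.

For a Euclidean unit vector $e$, the inner product of $e$ with each signed vector is sub-Gaussian with variance proxy $(LK)^2$. The maximum over $q$ of its square thus has expectation at most $c'm\log N$. Sum over a Euclidean orthonormal basis of the range of $\hat P_j$, which has at most $m$ elements, and divide by $N$. The Cauchy–Schwarz inequality gives the result. □

*Proof of Theorem 5.1* Let $R=\sqrt{2\log N}$. The probability that $|X_j^{(n)}|>R$ for some $j$ and $n$ is at most $2LN\varphi(R)/R$, which tends to zero.

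By (2.1), $|C_j(x+iy)|\le Ke^{(L-1)y^2/2}$. Apply Bernstein's approximation theorem [14] on the ellipse with foci $\pm R$ and minor semi-axis $R\sinh s$, where $s=(2L)^{-1/2}$. It gives
$$\inf_{p\in\mathcal P_m}\sup_{[-R,R]}|C_j-p|\le c'e^{-ms}N^{(L-1)\sinh^2s}\le c'N^{-1/2}.$$
Here we used $ms\ge\log N$ and $\sinh^2s\le s^2/(1-s^2)=1/(2L-1)$.

Identity (2.6) holds on each sample path for the estimated rule. Evaluate $\hat q_i$ and $C_i$ at the points $X_i^{(n)}$, apply $\hat P_j$, and use (2.5). On the event where all sample points lie in $[-R,R]$, we get, for $0\le j\le L-1$,
$$\|\hat q_j-C_j\|_N\le c'N^{-1/2}+\sup_q\|\hat P_jM_j(q)\|_N+\sum_{i=j+1}^{L-1}\|\hat q_i-C_i\|_N .$$
Backward induction and Lemma 5.1 give $|\hat q_0-C_0|=O_{\mathbb P}(m\sqrt{(\log N)/N})$, which implies (5.1).

By Theorem 3.1, $U_0-U_0^m=N^{-\beta+o(1)}$. Moreover,
$$\beta=\sqrt{\frac2L}\cdot\frac L{2L-1}\cdot L\log\frac L{L-1}$$
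is a product of positive decreasing functions of $L$, and it is less than $0.47$ for $L=4$. For $L\ge4$, the error in (5.1) is therefore negligible compared with $U_0-U_0^m$. This proves (5.2). □

*Remark 5.1* For $L\ge4$, the tightness of $\sqrt N(U_0^{m,N}-U_0^m)$, established in [3, Sect. 4] for a fixed basis under a margin condition, thus cannot be extended to all bases of size $O(\log N)$. For $L=50$, the exponent in (5.2) is $\beta\approx0.102$.

Equivalently, for $L\ge4$ and large $m$, about $e^{m/\sqrt{2L}}$ paths give an exponentially better price than infinitely many. It follows that the comparison in Sects. 3 and 4 must be read as one between infinite-sample limits, with the model fixed and $m\to\infty$. We have not proved a separation of the three rules for finite samples.

## References

1. Belomestny, D.: Pricing Bermudan options by nonparametric regression: optimal rates of convergence for lower estimates. Finance Stochast. **15**, 655–683 (2011)
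2. Biane, P.: On the free convolution with a semi-circular distribution. Indiana Univ. Math. J. **46**, 705–718 (1997)
3. Clément, E., Lamberton, D., Protter, P.: An analysis of a least squares regression method for American option pricing. Finance Stochast. **6**, 449–471 (2002)
4. Egloff, D.: Monte Carlo algorithms for optimal stopping and statistical learning. Ann. Appl. Probab. **15**, 1396–1432 (2005)
5. Gerhold, S.: The Longstaff–Schwartz algorithm for Lévy models: results on fast and slow convergence. Ann. Appl. Probab. **21**, 589–608 (2011)
6. Glasserman, P., Yu, B.: Number of paths versus number of basis functions in American option pricing. Ann. Appl. Probab. **14**, 2090–2119 (2004)
7. Kuijlaars, A.B.J., Van Assche, W.: The asymptotic zero distribution of orthogonal polynomials with varying recurrence coefficients. J. Approx. Theory **99**, 167–197 (1999)
8. Longstaff, F.A., Schwartz, E.S.: Valuing American options by simulation: a simple least-squares approach. Rev. Financial Stud. **14**, 113–147 (2001)
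9. Pituk, M.: More on Poincaré's and Perron's theorems for difference equations. J. Difference Equ. Appl. **8**, 201–216 (2002)
10. Stentoft, L.: Convergence of the least squares Monte Carlo approach to American option valuation. Management Sci. **50**, 1193–1203 (2004)
11. Szegő, G.: Orthogonal Polynomials, 4th edn. Providence: American Mathematical Society 1975
12. van der Vaart, A.W., Wellner, J.A.: Weak Convergence and Empirical Processes. New York: Springer 1996
13. Vanlessen, M.: Strong asymptotics of Laguerre-type orthogonal polynomials and applications in random matrix theory. Constr. Approx. **25**, 125–175 (2007)
14. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain, 5th edn. Providence: American Mathematical Society 1969
15. Zanger, D.Z.: General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm. Math. Oper. Res. **45**, 923–946 (2020)
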